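# Batched Quantum Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Poisson rejection sampling (GPRS) selects a $Q$-distributed entry from a stream of independent $P$-distributed proposals after reading $\|r\|_\infty$ of them on average, where $r=dQ/dP$. We determine the cost per sample when a large batch of samples from one known target is selected with quantum queries, each of which applies a unitary controlled by one proposal. For every $Q\ll P$, the optimal number of queries per sample at vanishing total variation error is
$$\tfrac12\min_{a\in\mathbb R}\big(\|\sqrt r-a\|_4^2+\|\sqrt r-a\|_2^2\big).$$
This is within $1/2$ of $\|r\|_2/2$, so the Rényi divergence of order $2$ replaces that of order $\infty$. If some Rényi divergence of order above $2$ is finite, exact samples cost at most one more query each. Channel simulation also needs small indices. For bounded $r$, exact samples with mean log-index $D_{\rm KL}[Q\|P]+O(1)$ cost $O(\|r\|_2(1+\sqrt{\log^*\|r\|_\infty}))$ queries each. Examples show that the iterated logarithm cannot be removed.

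## 1 Introduction

It is natural to expect that selecting $n$ independent samples costs $n$ times as much as selecting one. Take channel simulation, where an encoder and a decoder share a stream of samples from $P$, and the encoder sends the index of an entry distributed as $Q$. Greedy Poisson rejection sampling (GPRS; Flamich, 2023) finds an index whose logarithm has mean at most $D_{\rm KL}[Q\|P]+O(1)$. It reads $\|r\|_\infty=2^{D_\infty[Q\|P]}$ entries on average.

Flamich closes by asking whether a general-purpose sampler can be faster. Classically it essentially cannot (Goc and Flamich, 2024; Flamich, 2024), and batching does not help either.

The same paper contains a hint of a different answer. Its fractional moment bound for the index $N$ (Theorem 3.2 there) gives
$$\mathbb E\sqrt N\le 2\,(1+\ln\|r\|_\infty)\,\|r\|_2 .$$
Since quantum search through $N$ entries takes about $\sqrt N$ queries, this raises two questions. Is $\|r\|_2=2^{D_2[Q\|P]/2}$ the true cost of a sampling problem? And how much of the factor involving $\|r\|_\infty$ is unavoidable?

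We answer both for quantum encoders that work in large batches. We count only queries to the streams, and the decoder stays classical. Our contributions are the following.

- We construct *batched quantum rejection sampling* and prove a matching lower bound. Together they give the optimal query rate at vanishing error, constant included, for every $Q\ll P$ (Theorem 3.1).
- We show that exactness costs at most one more query per sample, provided $D_\alpha[Q\|P]<\infty$ for some $\alpha>2$ (Theorem 3.2).
- For bounded $r$, we bound the trade-off between queries and mean log-index from both sides by one convex program (Theorem 3.3). Keeping the mean log-index within a constant of $D_{\rm KL}$ multiplies the cost by $\Theta(\sqrt{\log^*\|r\|_\infty})$ in the worst case (Theorem 3.4).
- GPRS needs a stretch function computed from the target. We show that some such information is necessary even with quantum queries. A sampler that only evaluates $r$, and is exact for all bounded ratios over a non-atomic $P$, has infinite expected cost on every one of them except $r\equiv1$ (Theorem 3.6).

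## 2 Background

Throughout, $Q\ll P$ are distributions on a Polish space, $r=dQ/dP$, and $\log$ has base $2$. Norms and expectations of functions are taken under $P$. Put $t_0=1$ and $t_{k+1}=2^{t_k}$, and let $\log^*M=\min\{k:t_k\ge M\}$.

### 2.1 Selecting samples in batches

A batch has $n$ *instances*. Instance $k$ has a stream $X_{k,1},X_{k,2},\dots$, and all entries are independent with law $P$. We call $p=(k,i)$ a *position*.

A sampler halts almost surely and returns indices $N_1,\dots,N_n$. Its *error* is the total variation distance between the law of $(X_{k,N_k})_{k\le n}$ and $Q^{\otimes n}$. It is *exact* if the error is zero. Its *mean log-index* is $\frac1n\sum_k\mathbb E\log N_k$. Except in Section 3.2, it may depend arbitrarily on $P$ and $Q$.

The selection probabilities
$$\pi_{k,i}(x)=\mathbb P[N_k=i\mid X_{k,i}=x]$$
will be central. The $k$th output has density $\sum_i\pi_{k,i}$ with respect to $P$.

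**Batching does not help classically:** Whether a classical sampler reads position $p$ does not depend on $X_p$. Hence $\pi_p(x)-\pi_p(x')\le\mathbb P[p\text{ is read}]$. Summing over $p$ shows that it needs $\operatorname{ess\,sup}r-\operatorname{ess\,inf}r$ reads per sample. This persists at vanishing error, because the essential oscillation is lower semicontinuous in $L^1$. The bound is attained already for $n=1$: return the first entry unread with probability $\operatorname{ess\,inf}r$, and use rejection sampling for the remainder.

### 2.2 Quantum queries

A quantum sampler has an address register and a workspace. A *query* is a unitary
$$|\mathrm{idle}\rangle\langle \mathrm{idle}|\otimes I+\sum_p|p\rangle\langle p|\otimes U_p(X_p),$$
where the sampler chooses the measurable unitary-valued maps $U_p$. All operations that do not depend on the streams are free. The sampler decides by measurement when to halt, and $T$ is the number of queries it has made by then. A query is charged in full even if most of the amplitude is idle.

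A Grover phase flip is one query. Each of our queries can be implemented by evaluating $r(X_p)$ and then uncomputing it. Charging these two evaluations separately would at most double our upper bounds.

The *query rate* $R[Q\|P]$ is the infimum of $\limsup_n\mathbb E[T]/n$ over sequences of samplers whose error tends to zero. The *exact rate* $R_0[Q\|P]$ is the same infimum over exact samplers.

## 3 Batched Quantum Rejection Sampling

For integrable $f\ge0$ define
$$\lambda(f)=\tfrac12\min_{a\in\mathbb R}\big(\|\sqrt f-a\|_4^2+\|\sqrt f-a\|_2^2\big)\in[0,\infty].$$

The algorithm has two parts. Each instance runs a long routine that is idle with high probability at every step. The instances then share their queries.

**One step:** Fix weights $\pi_1,\dots,\pi_m\ge0$ with $\sum_i\pi_i=r$, and parameters $a_i\in\mathbb R$ and $b_i>0$. For stream entries $X_1,\dots,X_m$ put
$$z_i=\sqrt{\pi_i(X_i)}-a_i,\qquad v_i=\frac{b_i^2+z_i^2}{2b_i},\qquad Z=\sum_i\pi_i(X_i).$$
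We use a *slot* $\mathcal A=\operatorname{span}\{|\bot\rangle,|i,1\rangle\}$ and a *reservoir* $\mathcal B=\operatorname{span}\{|i,0\rangle\}$, with $i\le m$.

Since $(v_i-b_i)^2+z_i^2=v_i^2$, there is a query $O$ that is idle on $|\bot\rangle$ and performs the plane rotations
$$v_i|i,0\rangle\mapsto(v_i-b_i)|i,0\rangle+z_i|i,1\rangle .$$
Let $H=I-2ee^{\mathsf T}/\|e\|^2$, where
$$e=-|\bot\rangle+\sum_ib_i|i,0\rangle+\sum_ia_i|i,1\rangle .$$
This reflection does not depend on the stream. One step is $G=HO$.

Appendix C shows that
$$G(|\bot\rangle+V)=\phi+V, \tag{1}$$
where
$$V=\frac2{1+Z}\sum_iv_i|i,0\rangle,\qquad \phi=\frac{Z-1}{Z+1}|\bot\rangle+\frac2{1+Z}\sum_i\sqrt{\pi_i(X_i)}\,|i,1\rangle .$$
Thus $V$ is a catalyst in the sense of Belovs and Yolcu (2023). When $Z\approx1$, measuring $\phi$ selects $i$ with probability about $\pi_i(X_i)$. The infimum of $\mathbb E v_i^2$ over $a_i,b_i$ is $\lambda(\pi_i)$.

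**The routine for one instance:**

1. Take one reservoir and $K$ slots. Start in the uniform superposition of the $K$ states $|\bot\rangle$.
2. For $t=1,\dots,K$, apply $G$ to the direct sum of slot $t$ and the reservoir.
3. Measure. If the outcome is $|i,1\rangle$ in some slot, propose $i$. Otherwise fail.

**Sharing queries:** The reservoir fills up by itself. A typical step is then active with probability at most about $\|V\|^2/K$. In a large batch, the number of active instances concentrates, so we can route just those instances to the oracle without measuring which they are. The $K$ steps together cost at most about $n\,\mathbb E\|V\|^2$ queries.

This is optimal. See Appendices B and D for the proofs of the next two theorems.

**Theorem 3.1 (Query rate).** *For every $Q\ll P$,*
$$R[Q\|P]=\lambda(r),\qquad \tfrac12(\|r\|_2-1)\le\lambda(r)\le\tfrac12(\|r\|_2+1).$$
*In particular, the rate is finite if and only if $D_2[Q\|P]$ is finite.*

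**Theorem 3.2 (Exact samples).** *If $D_\alpha[Q\|P]<\infty$ for some $\alpha>2$, then*
$$\lambda(r)\le R_0[Q\|P]\le\lambda(r)+1.$$

### 3.1 Keeping the indices small

The samplers above spread the target evenly over a very long stream, so their indices are expensive to transmit. Small indices require different parts of the target to use different parts of the stream. This has a price in queries.

A *profile* for $r$ is a sequence of measurable functions $0\le\pi_i\le1$ with $\sum_i\pi_i=r$. Define
$$C(\pi)=\sum_i\lambda(\pi_i),\qquad \ell(\pi)=\sum_i\|\pi_i\|_1\log i,\qquad C^*(\rho)=\inf\{C(\pi):\ell(\pi)\le\rho\}.$$
Call $(c,\rho)$ *achievable* if some sequence of exact samplers has $\limsup\mathbb E[T]/n\le c$ and mean log-index at most $\rho+o(1)$. Appendix E proves the following results.

**Theorem 3.3 (Queries against index size).** *Let $r$ be bounded. For every $n$, an exact sampler with mean log-index at most $\rho$ has $\mathbb E[T]\ge nC^*(\rho)$. Conversely, if $C^*(\rho)<\infty$, then for every integer $s\ge1$ the pair*
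$$\big((1+2/s)^3(C^*(\rho)+1),\ \ \rho+\log s+4\big)$$
*is achievable.*

**Theorem 3.4 (Price of constant redundancy).**

*(a) For every bounded $r$, the following pair is achievable:*
$$\Big(27\,\|r\|_2\big(3+\sqrt{\log^*\|r\|_\infty}\big),\ \ D_{\rm KL}[Q\|P]+8\Big).$$

*(b) Fix $\rho\ge0$. There are pairs $P,Q$ on finite sets, with $\|r\|_\infty$ arbitrarily large, such that for every $n$, every exact sampler with mean log-index at most $D_{\rm KL}[Q\|P]+\rho$ has*
$$\mathbb E[T]\ge\tfrac n6\,\|r\|_2\sqrt{\log^*\|r\|_\infty}.$$

Part (b) also holds with the mean log-index replaced by the mean length under any fixed prefix code for single indices. Indeed, the $i$th shortest codeword has length at least $\log i$, and we may reorder the streams.

**Corollary 3.5 (Channel simulation).** *Let $\mathbf y$ take finitely many values, and put $r_{\mathbf y}=dP_{\mathbf x|\mathbf y}/dP_{\mathbf x}$ and $I=I[\mathbf x;\mathbf y]$. A quantum encoder and a classical decoder can simulate $n$ independent uses of $P_{\mathbf x|\mathbf y}$ exactly. For large $n$, the expected cost per use is at most $I+\log(I+1)+14$ bits and*
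$$27\,\mathbb E_{\mathbf y}\big[\|r_{\mathbf y}\|_2\big(3+\sqrt{\log^*\|r_{\mathbf y}\|_\infty}\big)\big]+o(1)$$
*queries.*

### 3.2 What the sampler must know

Like GPRS, our exact samplers use information about the distribution of $r(X)$. Evaluations of $r$ alone cannot replace it. See Appendix F for the proof.

**Theorem 3.6 (Side information is necessary).** *Let $P$ be non-atomic and $n=1$. Consider a quantum sampler that is the same for all targets and whose queries depend on $X_p$ only through $r(X_p)$. If it is exact for every bounded ratio, then $\mathbb E[T]=\infty$ for every bounded ratio other than $r\equiv1$.*

## 4 Examples

If $r$ takes two values $r_1,r_0$ with probabilities $w,1-w$, Lemma A.1 gives
$$\lambda(r)=\tfrac12\sqrt{w(1-w)}\,(\sqrt{r_1}-\sqrt{r_0})^2 .$$
The table compares rates at vanishing error.

| Target | Classical | Quantum |
|---|---|---|
| $P$ conditioned on a set of mass $w<1$ | $1/w$ | $\frac12\sqrt{(1-w)/w}$ |
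| $r=1\pm\varepsilon$, each with probability $\frac12$ | $2\varepsilon$ | $\frac12(1-\sqrt{1-\varepsilon^2})\approx\varepsilon^2/4$ |
| $Q=\mathcal N(\mu,1)$, $P=\mathcal N(0,1)$, $\mu\ne0$ | $\infty$ | within $\frac12$ of $\frac12e^{\mu^2/2}$ |

In the first row, for small $w$, batching improves on repeated Grover search, which costs about $0.69/\sqrt w$ with optimal restarts (Boyer et al., 1998). In the last row, GPRS has infinite expected runtime, while Theorem 3.2 gives exact samples at rate $\frac12\,2^{D_{\rm KL}[Q\|P]}+O(1)$.

## 5 Related Work

**Classical channel simulation:** Li and El Gamal (2018) obtained the codelength $I+\log(I+1)+O(1)$, and Corollary 3.5 uses their index code. Hill et al. (2026) characterise the one-shot codelength up to a constant. Goc and Flamich (2024) prove runtime lower bounds for causal samplers, and Flamich (2024, Theorem 3.2.1) does so for selection samplers. The calculation in Section 2.1 is a batch version of these bounds.

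**Quantum sampling:** Ozols, Roetteler and Roland (2012) characterise coherent resampling up to constants. At perfect fidelity their cost is $\Theta(\sqrt{\|r\|_\infty})$. We require only classical samples, and $\|r\|_2\le\sqrt{\|r\|_\infty}$, with a gap that can be infinite. Hamoudi (2022) gives worst-case bounds for preparing many copies of a state specified by a finite table. Montanaro (2010) obtains large savings in expected cost for search with a prior. The second example above resembles the approximate oracle interrogation of van Dam (1998).

**Techniques:** Catalysts, the $K$-slot routine and the measurement of cost by queried squared amplitude are due to Belovs and Yolcu (2023). Lemma D.1 uses sequential composition as in Belovs, Jeffery and Yolcu (2024). The main lower bound is a weighted adversary argument (Ambainis, 2002), and query sharing follows the idea of typical subspaces (Schumacher, 1995). Appendix F combines the hybrid argument of Bennett et al. (1997) with purified oracles (Zhandry, 2019). Beckmann and Majenz (2026) also study switching oracle distributions.

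## 6 Discussion and Future Work

With quantum queries, the batch cost of selecting samples has a closed form governed by $D_2$. For bounded ratios, small indices bring back a worst-case dependence on $\|r\|_\infty$, but only through $\sqrt{\log^*\|r\|_\infty}$.

Three questions remain. First, we determine the exact rate $R_0$ only to within one query. Second, Theorem 3.4(b) does not cover codes that compress indices jointly or depend on the streams. Third, we do not bound gates or memory, and our lower bounds do not apply to branch-and-bound samplers, which can draw from restrictions of $P$.

## A The Rate Functional

For $u\ge0$ put
$$B(u,f)=\tfrac12\iint u(x)u(x')\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2\,dP(x)\,dP(x').$$

**Lemma A.1.** *For integrable $f\ge0$, we have $\lambda(f)=\sup B(u,f)$ over bounded $u\ge0$ with $\|u\|_2=1$. Moreover,*
$$\tfrac12(\|f\|_2-\|f\|_1)\le\lambda(f)\le\tfrac12(\|f\|_2+\|f\|_1). \tag{2}$$
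*The functional $\lambda$ is positively homogeneous, convex, countably subadditive and lower semicontinuous in $L^1$.*

*Proof.* Taking $a=0$ gives the upper bound in (2).

Let $g\ge0$ be bounded with $\|g\|_2=1$, and put $u=(1+g)/\|1+g\|_2$. Since $\|1+g\|_2^2=2+2\mathbb Eg$,
$$B(u,f)=\mathbb E[u]\,\mathbb E[uf]-\mathbb E[u\sqrt f]^2\ge\tfrac12(\|f\|_1+\mathbb E[gf])-\|f\|_1 .$$
Hence $\sup B\ge\frac12(\|f\|_2-\|f\|_1)$. This proves the variational formula when $f\notin L^2$, as both sides are infinite. For constant $f$ both sides vanish.

Now let $f\in L^2$ be non-constant. For $a\in\mathbb R$ and $b>0$, put $z=\sqrt f-a$, $v=(b^2+z^2)/(2b)$ and $y=(v-b,z)$. Expanding gives
$$\tfrac12\big(\sqrt{f(x)}-\sqrt{f(x')}\big)^2=v(x)v(x')-\langle y(x),y(x')\rangle .$$
Therefore $B(u,f)=\mathbb E[uv]^2-|\mathbb E[uy]|^2\le\mathbb Ev^2$.

Also
$$\mathbb Ev^2=\frac{b^2}4+\frac{\|z\|_2^2}2+\frac{\|z\|_4^4}{4b^2}.$$
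Its minimum over $(a,b)$ is $\lambda(f)$, attained with $b=\|z\|_4>0$. Since $(\partial_bv,\partial_av)=-y/b$, we have $\mathbb E[vy]=0$ at the minimum. So $u=v/\|v\|_2$ gives $B(u,f)=\lambda(f)$, and normalised truncations of $u$ approach this value.

Finally, each $B(u,\cdot)$ with bounded $u$ is homogeneous, convex and continuous in $L^1$. The remaining claims follow by taking the supremum. ∎

## B The Lower Bound

**Proposition B.1.** *Every quantum sampler satisfies $\mathbb E[T]\ge\sum_p\lambda(\pi_p)$.*

*Proof.* Purify all measurements and keep halted branches idle. The sampler then alternates queries with isometries that do not depend on the streams.

Let $\Pi_p$ project onto address $p$. Let $q_p$ be the sum, over all queries, of $\mathbb E\|\Pi_p\Psi\|^2$, where $\Psi$ is the state just before the query. Then
$$\sum_pq_p\le\sum_{t\ge1}\mathbb P[T\ge t]=\mathbb E[T].$$

Fix $p$ and a bounded $u\ge0$ with $\|u\|_2=1$. Write $\Psi^x$ for the state when $X_p=x$, and put $A=\int u(x)\Psi^x\,dP(x)$. Initially $\|A\|^2=(\mathbb Eu)^2$.

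The isometries preserve $\|A\|$. A query preserves $\|(I-\Pi_p)A\|$, because on that subspace it does not depend on $x$. So a query lowers $\|A\|^2$ by at most
$$\|\Pi_pA\|^2\le\int\|\Pi_p\Psi^x\|^2\,dP(x),$$
using Cauchy–Schwarz. Averaging over the other entries, at every time we have
$$\tfrac12\iint u(x)u(x')\,\mathbb E\|\Psi^x-\Psi^{x'}\|^2\,dP(x)\,dP(x')=(\mathbb Eu)^2-\mathbb E\|A\|^2\le q_p .$$

Let $\pi_{p,t}(x)$ be the probability, given $X_p=x$, of halting within $t$ queries and selecting $p$. Projecting onto this event and applying the triangle inequality gives, at time $t$,
$$\mathbb E\|\Psi^x-\Psi^{x'}\|^2\ge\big(\sqrt{\pi_{p,t}(x)}-\sqrt{\pi_{p,t}(x')}\big)^2 .$$
Letting $t\to\infty$ yields $q_p\ge B(u,\pi_p)$. Now apply Lemma A.1 and sum over $p$. ∎

Let $\bar r_n=\frac1n\sum_p\pi_p$ be the average output density. Subadditivity gives
$$\mathbb E[T]\ge n\lambda(\bar r_n). \tag{3}$$
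If the error tends to zero, then $\bar r_n\to r$ in $L^1$. Lower semicontinuity now proves $R_0\ge R\ge\lambda(r)$.

## C Analysis of the Routine

**Proof of (1):** Put $\alpha=(1+Z)/2$. The query sends $\alpha(|\bot\rangle+V)$ to
$$d=\alpha|\bot\rangle+\sum_i(v_i-b_i)|i,0\rangle+\sum_iz_i|i,1\rangle ,$$
and $d+e=\alpha(\phi+V)$. The vectors $d$ and $d+e$ have equal norms, because $\alpha^2=(\alpha-1)^2+Z$. Hence $2\langle d,e\rangle=-\|e\|^2$, which gives $Hd=d+e$. ∎

The routine starts with an empty reservoir. Define $V_0=0$ and
$$G(|\bot\rangle+V_{t-1})=\phi_t+V_t,\qquad \phi_t\in\mathcal A,\ V_t\in\mathcal B .$$
Slot $t$ ends with the vector $\phi_t/\sqrt K$. Step $t$ is active with probability $\beta_t=\mathbb E\|V_{t-1}\|^2/K$. Call $W=\sum_t\beta_t$ the *query mass*.

**Lemma C.1.** *For fixed stream entries, $\phi_t\to\phi$ and $V_t\to V'$ geometrically fast, for some $V'$ with $\|V'\|\le\|V\|$.*

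*Proof.* Let $\mathcal B_0$ be the span of the eigenvectors of $G$ that lie in $\mathcal B$, and let $\mathcal B_1=\mathcal B\ominus\mathcal B_0$. Both $\mathcal B_0$ and its orthogonal complement are invariant under $G$. So (1) remains true with $V$ replaced by its projection $V'$ onto $\mathcal B_1$.

Let $D$ be the compression of $G$ to $\mathcal B_1$. An eigenvector of $D$ with a unimodular eigenvalue loses no norm under compression. It would therefore be an eigenvector of $G$, which is impossible in $\mathcal B_1$. Hence $D$ has spectral radius below $1$.

Subtracting the recursion from (1) gives $V'-V_t=D^tV'$ and $\|\phi-\phi_t\|\le\|D^{t-1}V'\|$. ∎

**Lemma C.2 (Sharing queries).** *One can run $n$ copies of the routine on independent streams with at most $nW+K(n^{2/3}+1)$ queries. The joint law of streams and outcomes changes by at most $2K\exp(-n^{1/3})$ in total variation.*

*Proof.* At step $t$ make $J_t=\lceil n\beta_t+n^{2/3}\rceil$ queries. For the $j$th, reversibly compute which copy is the $j$th active one, apply that copy's query, and uncompute. If there is no such copy, stay idle. Uncomputing is possible because queries preserve the pattern of active copies. Then apply $H$ to every copy.

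This unitary agrees with the ideal step whenever at most $J_t$ copies are active. In the ideal run, averaged over the streams, the number of active copies is $\mathrm{Bin}(n,\beta_t)$. By Hoeffding's inequality it exceeds $J_t$ with probability at most $\exp(-2n^{1/3})$.

Replacing the ideal steps one at a time therefore changes the final state by at most $2K\exp(-n^{1/3})$ in root mean square norm. This norm bounds the total variation distance. ∎

## D Attaining the Rates

We use two observations repeatedly.

**Labels:** Suppose that $r$ is constant on each cell of a finite partition, and that the sampler sees only the cell *labels* of the entries. Given all labels and the sampler's record, the entries are independent, each with law $P$ conditioned on its cell. So the sampler's error equals the error in the law of the selected labels. We discard cells of probability zero.

**Mixtures:** If $r=f+g$ with $f,g\ge0$, each instance can independently choose the ratio $f/\|f\|_1$ with probability $\|f\|_1$, and $g/\|g\|_1$ otherwise. The two groups are then served separately.

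### D.1 Vanishing error

We first give a cruder bound, which will handle the remainder when $r$ is approximated by a function with finitely many values.

**Lemma D.1.** *If $r\in L^2$ and $\delta>0$, then $\lceil16n\|r\|_2/\delta^2\rceil$ queries suffice for $n$ samples with error at most $2\delta$.*

*Proof.* Take $\pi_i=r/m$, $a_i=0$ and $b_i^2=\|r\|_2/m$. Let $V^{(k)},\phi^{(k)}$ be the vectors in (1) for stream $k$. Then $\mathbb E\|V^{(k)}\|^2\le4\|r\|_2$. Put $\Phi_k=\phi^{(1)}\otimes\dots\otimes\phi^{(k)}$.

Form the direct sum of the stages $\mathcal A^{\otimes(k-1)}\otimes(\mathcal A\oplus\mathcal B)$, for $k\le n$, and a final stage $\mathcal A^{\otimes n}$. A combined step first applies the query for stream $k$ in stage $k$, for all $k$. This is a single query, since the stages are orthogonal.

Then, for $k=1,\dots,n$ in order, it applies $H$ in stage $k$ and exchanges the subspace $\mathcal A^{\otimes k}$ of that stage with $\mathcal A^{\otimes k}\otimes|\bot\rangle$ in stage $k+1$. For $k=n$ the exchange is with the final stage.

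By (1) and induction on $k$, the combined step maps $|\bot\rangle+\mathbf V$ to $\Phi_n+\mathbf V$, where
$$\mathbf V=\bigoplus_k\Phi_{k-1}\otimes V^{(k)} .$$

Run it with $K$ slots, each consisting of the input state and the final stage. Had the reservoir started with $\mathbf V/\sqrt K$, it would end with that vector, and every slot would end with $\Phi_n/\sqrt K$. So the actual final state is within $2\|\mathbf V\|/\sqrt K$ of the state with these slots and an empty reservoir. For the stated number $K$ of queries, the mean of this distance is at most $\delta$.

Finally, measuring $\phi$ selects an entry with sub-density $r(x)\,\mathbb E[4/(1+Z)^2\mid X_1=x]$. As $m\to\infty$, this tends to $r$ in $L^1$, by the law of large numbers and dominated convergence. Choose $m$ so that the error per instance is at most $\delta/n$. ∎

**Proof of Theorem 3.1:** By (2) and Appendix B, it remains to show $R\le\lambda(r)$ for $r\in L^2$. If $r\equiv1$, no queries are needed.

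*Finitely many values.* Let $r$ take values $r_c$ on cells of probability $p_c$. Take the minimiser $(a,b)$ from Lemma A.1, and use $\pi_i=r/m$, $a_i=a/\sqrt m$ and $b_i=b/\sqrt m$.

The routine treats entries with equal labels symmetrically. If the empirical label frequencies are $\hat p_c$, it therefore reduces to the routine with one index per cell, weights $\hat p_cr_c$, and parameters $a\sqrt{\hat p_c}$ and $b\sqrt{\hat p_c}$. This reduced system depends continuously on $\hat p$ near $p$. At $\hat p=p$ we have $Z=1$ and $\|V\|^2=\lambda(r)$, and $\phi$ has exactly the target label law.

Take $K=\lceil n^{1/4}\rceil$, and count outcomes in the first $\lceil n^{1/8}\rceil$ slots as failures. After a failure, use classical rejection sampling on unused entries. At $\hat p=p$, Lemma C.1 gives:

- query mass at most $\lambda(r)+o(1)$;
- failure probability $o(1)$;
- error $\exp(-\Omega(n^{1/8}))=o(1/n)$ in the final label of one instance.

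For each $n$, choose $m$ so large that the bounds $\lambda(r)+o(1)$, $o(1)$ and $o(1/n)$ also hold after averaging over $\hat p$. Lemma C.2 then gives total error $o(1)$ with $n\lambda(r)+o(n)$ queries. The failures add $o(n)\|r\|_\infty$ expected queries.

*General $r\in L^2$.* Write $r=f+g$, where $0\le f\le r$ takes finitely many values and $\|g\|_2\le\delta^3$. Serve $f$ as above and $g$ by Lemma D.1. The error is at most $2\delta+o(1)$, and the rate is at most $\lambda(f)+16\delta$.

As $\delta\to0$, we have $\sqrt f\to\sqrt r$ in $L^4$, so $\limsup\lambda(f)\le\lambda(r)$. Letting $\delta$ decrease slowly with $n$ completes the proof. ∎

### D.2 Exact samples

**Proposition D.2.** *Let $\pi_1,\dots,\pi_m$ take finitely many values, with $\sum_i\pi_i=r$ and $0\le\pi_i\le\varepsilon\le2$. Then the following pair is achievable:*
$$\big((1+2\varepsilon)^3(C(\pi)+1),\ \ \ell(\pi)+2+2\varepsilon\big).$$

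*Proof.* Label each entry by its vector of values $(\pi_i(x))_{i\le m}$, and write $p_c$ for the probability of label $c$. Put $\theta=1/(1+2\varepsilon)$.

*One attempt.* The variable $Z_{-i}=Z-\pi_i(X_i)$ is independent of $X_i$. Its mean lies in $[1-\varepsilon,1]$ and its variance is at most $\varepsilon$. For $z\ge0$,
$$\frac4{(1+z)^2}\le1-(z-1)+2(z-1)^2 .$$
Consequently
$$\mathbb E\|V\|^2\le\sum_i\mathbb E[v_i^2]\;\mathbb E\frac4{(1+Z_{-i})^2}\le(1+\varepsilon)(1+2\varepsilon)\sum_i\mathbb Ev_i^2 .$$
Jensen's inequality also gives
$$\mathbb E\Big[\frac4{(1+Z)^2}\,\Big|\,X_i\Big]\ge\frac4{(2+\varepsilon)^2}>\theta .$$

Fix $\eta>0$. There are finitely many label configurations. So by Lemma C.1 we can fix $a_i$, $b_i$ and $K$ such that
$$W\le(1+\varepsilon)(1+2\varepsilon)C(\pi)+\eta,\qquad \mu(i,c)\ge\theta\,\pi_i(c)p_c .$$
Here $\mu$ is the law of the routine's *record*, which is either a failure or the proposed index $i$ together with its label $c$.

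*The sampler.* Round $j\ge1$ uses the entries numbered $2^j(2i-1)$, for $i\le m$. Odd-numbered entries form a reserve. With $n'$ unfinished instances, a round proceeds as follows.

1. Run the routines with shared queries, and read the labels of the proposals.
2. The vector of records has a known law, close to $\mu^{\otimes n'}$ by Lemma C.2. Use a maximal coupling to turn it into a vector with law exactly $\mu^{\otimes n'}$.
3. Accept each corrected record $(i,c)$ independently with probability $\theta\pi_i(c)p_c/\mu(i,c)$.
4. If step 2 left the vector unchanged, each accepted instance returns its proposal. Otherwise it searches its reserve for the first entry with the accepted label.

In each round, the instances finish independently with probability $\theta$, and an accepted record has law $\pi_i(c)p_c$. The final labels are therefore independent with the target law. Hence the sampler is exact.

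*Cost.* The expected number of attempts is $n/\theta$, and the expected number of rounds is $O(\log n)$. The expected number of reserve searches in a round is at most $2Kn'\exp(-n'^{1/3})=O(1)$. Each takes at most $1/\min_cp_c$ expected reads. Thus
$$\mathbb E[T]\le n(W+1)/\theta+o(n).$$
An index $i$ accepted in round $j$ corresponds to a log-index of at most $\log i+j+1$. So the mean log-index is at most $\ell(\pi)+1/\theta+1+o(1)$.

The set of achievable pairs is closed, by a diagonal argument, so we may let $\eta\to0$. ∎

**Proof of Theorem 3.2:** If $r$ takes finitely many values, apply Proposition D.2 with $\pi_i=r/m$ and let $m\to\infty$. Since $C(\pi)=\lambda(r)$, this gives $R_0\le\lambda(r)+1$.

In general $r\in L^\alpha$. Write $r=f+g$, where $0\le f\le r$ takes finitely many values and $\|g\|_\alpha$ is small. We serve the instances assigned to $g$ one at a time. Put $w(h)=P(g>h)$. Draw $h$ with density $w(h)/\|g\|_1$, and search for an entry with $g(X)>h$ using only this indicator. The entry found has density exactly $g/\|g\|_1$.

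A block of $\lfloor1/w(h)\rfloor$ entries contains exactly one such entry with probability bounded below by a constant. Grover search on successive blocks, checking each result, therefore takes $O(w(h)^{-1/2})$ expected queries. Since $w(h)\le\min\{1,(\|g\|_\alpha/h)^\alpha\}$, these instances add
$$O\Big(\int_0^\infty\sqrt{w(h)}\,dh\Big)=O\Big(\frac\alpha{\alpha-2}\|g\|_\alpha\Big)$$
to the rate. The others contribute at most $\lambda(f)+1$. Let $\|g\|_\alpha\to0$. ∎

## E Queries Against Index Size

**Proof of Theorem 3.3:** For an exact sampler, $\pi_i=\frac1n\sum_k\pi_{k,i}$ is a profile, and $\ell(\pi)$ is the mean log-index. Proposition B.1 and convexity give $\mathbb E[T]\ge nC(\pi)$.

Conversely, take a profile with $\ell(\pi)\le\rho$ and $C(\pi)<\infty$. We modify it in three steps.

1. Replace the tail beyond index $m$ by $\lceil\|r\|_\infty\rceil$ equal parts of $\sum_{i>m}\pi_i$. By subadditivity, $C$ does not increase. The increase in $\ell$ is at most $\log(1+\lceil\|r\|_\infty\rceil/m)$, which vanishes as $m\to\infty$.
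2. Split every function into $s$ consecutive equal parts. This preserves $C$, increases $\ell$ by at most $\log s$, and bounds all functions by $1/s$.
3. Round the functions down to a fine grid, leaving a total remainder $0\le g\le\eta$. Serve $g$ by classical rejection sampling. This adds at most $\eta$ to the rate and, since $\log N\le N$, at most $\eta$ to the mean log-index.

Apply Proposition D.2 to the rounded functions, rescaled to total mass one. They converge uniformly to the functions from step 2 as $\eta\to0$. The claim follows because the set of achievable pairs is closed. ∎

**Proof of Theorem 3.4(a):** Put $L=\|r\|_2\ge1$ and $M=\|r\|_\infty$. Choose $j_0$ with $L^2\le2^{j_0}<2L^2$. Define block sizes
$$m_j=2^j\quad(0\le j\le j_0),\qquad m_{j_0+k}=2^{j_0}t_k\quad(k\ge1).$$
Put $f_0=r\mathbf 1[r\le1]$ and $f_j=r\mathbf 1[m_{j-1}<r\le m_j]$. Give each of the $m_j$ indices in block $j$ the function $f_j/m_j$. This is a profile. Block sizes at least double, so block $j$ ends before index $2m_j$.

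To bound $\ell$, we bound $\log(m_j/r)$ where $f_j>0$.

- For $j=0$, its contribution to the $Q$-expectation is $\mathbb E[r\log(1/r);\,r\le1]\le1$.
- For $1\le j\le j_0$, it is at most $1$.
- For $j=j_0+k+1$, it is at most $\log t_{k+1}=t_k\le r/L^2$, and $\mathbb E_Q[r/L^2]=1$.

Hence $\ell(\pi)\le D_{\rm KL}[Q\|P]+4$.

By (2), $C(\pi)=\sum_j\lambda(f_j)\le\sum_j\|f_j\|_2$. Cauchy–Schwarz gives
$$\sum_{j\le j_0}\|f_j\|_2\le\sum_{j\le j_0}\sqrt{m_j\|f_j\|_1}\le2L .$$
The function $f_{j_0+k+1}$ vanishes unless $t_k<M$. So at most $\log^*M$ further terms are non-zero, and their squares sum to at most $L^2$. Therefore $C(\pi)\le L(2+\sqrt{\log^*M})$. Apply Theorem 3.3 with $s=1$. ∎

**Proof of Theorem 3.4(b):** Put $\rho'=\rho+1$ and $h_j=t_{k_0+2j}$ for $j=1,\dots,k$. Choose $k_0$, depending only on $\rho$, so that $h_1\ge16$ and $2^h\ge4\rho'h+2$ for all $h\ge h_1$.

Take points $x_1,\dots,x_k$ with $P(x_j)=h_j^{-2}$ and $Q(x_j)=h_j^{-1}$. Put the remaining mass of both distributions on one more point, where $r\le1$. Then
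$$\|r\|_2^2\le k+1,\qquad \log^*\|r\|_\infty=k_0+2k,\qquad D_{\rm KL}[Q\|P]\le\sum_j\frac{\log h_j}{h_j}\le1 .$$

Let $\pi$ be a profile with $\ell(\pi)\le\rho'$. Consider how it distributes the mass $1/h_j$ of $x_j$ over indices. Since $\pi_i\le1$, the indices up to $h_j/4$ carry at most $1/(4h_j)$ of it. By Markov's inequality, the same holds for the indices above $2^{4\rho'h_j}$.

So the interval $I_j=(h_j/4,\,2^{4\rho'h_j}]$ carries at least $1/(2h_j)$. It follows that
$$\sum_{i\in I_j}\|\pi_i\|_2\ge h_j\sum_{i\in I_j}\pi_i(x_j)P(x_j)\ge\tfrac12 .$$
The intervals are disjoint, because $h_{j+1}=2^{2^{h_j}}\ge4\cdot2^{4\rho'h_j}$. By (2), $C(\pi)\ge(k-2)/4$.

As $k\to\infty$, the ratio of this bound to $\sqrt{(k+1)(k_0+2k)}$ tends to $1/(4\sqrt2)>1/6$. Theorem 3.3 finishes the proof. ∎

**Proof of Corollary 3.5:** Each ratio is bounded, since $r_y\le1/P_{\mathbf y}(y)$. Group the instances by source symbol and apply Theorem 3.4(a) to each group. The mean log-index is at most $I+8+o(1)$.

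Encode each index with the Shannon code for the law proportional to $i^{-1-1/(I+8)}$, whose normalising constant is at most $I+9$. The mean length is at most $I+10+\log(I+9)+o(1)$. For large $n$ this is below $I+\log(I+1)+14$. The decoder looks up the indexed entry. ∎

## F Samplers Without Side Information

**Proof of Theorem 3.6:** The sampler's behaviour depends only on the law of $r(X)$. Since $P$ is non-atomic, every law on $[0,\infty)$ with bounded support and mean $1$ occurs. Fix such a law $\mu$ with variance $\sigma^2>0$, and put $p_t=\mathbb P_\mu[T\ge t]$.

*Changing the law.* Let $\nu$ be another law. Write $\sqrt\mu,\sqrt\nu\in L^2(\mu+\nu)$ for the square roots of the densities, and put $\eta=\|\sqrt\mu-\sqrt\nu\|$. We claim that
$$\sqrt{\mathbb P_\nu[T>t]}\le\sqrt{p_{t+1}}+2\eta\sum_{s\le t}\sqrt{p_s}. \tag{4}$$

Represent each stream entry by a register $L^2(\mu+\nu)$, on which queries act by multiplication. The two runs start with every register in $\sqrt\mu$ or $\sqrt\nu$, respectively. Let $S$ be the plane rotation taking $\sqrt\mu$ to $\sqrt\nu$, so that $\|S-I\|=\eta$.

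Conjugating every register by $S$ turns the $\nu$-run into a run from the initial state of the $\mu$-run. At address $p$, its queries act as $S_p^{-1}U_pS_p$. They differ from the original queries by at most $2\eta$ in operator norm, and agree with them on halted branches. Before query $s$, the unhalted part of the $\mu$-run has norm $\sqrt{p_s}$. Replacing the queries one at a time proves (4).

*Hiding mass.* For small $\varepsilon>0$ define
$$d\mu_\varepsilon(z)=\big(1-\varepsilon(z-1)/\sigma^2\big)\,d\mu(z).$$
This probability law has mean $1-\varepsilon$ and satisfies $\|\sqrt{\mu_\varepsilon}-\sqrt\mu\|\le\varepsilon/\sigma$. For large $h$, put $\gamma=\varepsilon/(h-1+\varepsilon)$ and $\nu=(1-\gamma)\mu_\varepsilon+\gamma\delta_h$. Then $\nu$ has bounded support and mean $1$.

Under $\nu$, exactness requires the selected entry to have ratio $h$ with probability $\gamma h$. Stop the sampler after $t$ queries, returning index $1$ if it has not halted. By (2) and (3), its output density then has $L^2$ norm at most $2t+1$. By Cauchy–Schwarz, it selects an entry with ratio $h$ with probability at most $(2t+1)\sqrt\gamma$. Hence
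$$\mathbb P_\nu[T>t]\ge\gamma h-(2t+1)\sqrt\gamma .$$
Letting $h\to\infty$ in (4) gives
$$\sqrt\varepsilon\le\sqrt{p_{t+1}}+\frac{2\varepsilon}\sigma\sum_{s\le t}\sqrt{p_s}.$$

If $\mathbb E_\mu[T]$ were finite, then $p_t=o(1/t)$, and so $\sum_{s\le t}\sqrt{p_s}=o(\sqrt t)$. Taking $\varepsilon=1/t$ would give $t^{-1/2}\le o(t^{-1/2})$, a contradiction. ∎
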